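# Robustness of Conditional GANs from Data Processing Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee for the robust conditional GAN (RCGAN) of Thekumparampil, Khetan, Lin and Oh has two halves. Label noise does not increase the neural network distance, and it does not decrease that distance by more than a constant factor. We ask whether the first half forces the second, allowing the confusion matrix to depend on the image. It forces a Hölder bound, and we determine the optimal exponent for every channel. The exponent is the probability that planar Brownian motion from the origin reaches the unit circle before it meets the spectrum of the channel. When labels are corrupted with probability at most $\rho<1/2$, the exponent is $\frac2\pi\arccos\frac{\rho}{1-\rho}$ for two labels, and it decreases to $\frac{1-2\rho}{1-\rho}$ as the number of labels grows. For projection discriminators with cosine features, it is $1$ up to $\rho=1/4$ and $\frac2\pi\arccos(4\rho-1)$ beyond. As a consequence, RCGAN can converge polynomially more slowly than the unbiased GAN. The same analysis shows that passing labels through the channel repeatedly makes every bounded discriminator class robust.

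## 1 Introduction

A conditional GAN learns to generate an image $x$ given a label $y\in[m]$. When the training labels are noisy, RCGAN [1] corrupts the generated labels in the same way before the discriminator sees them. It therefore matches the corrupted distributions $\widetilde P$ and $\widetilde Q$, while the goal is to match the real distribution $P$ and the generator distribution $Q$. For a fixed confusion matrix $C$, Theorem 2 of [1] relates the two in the neural network distance of a discriminator class $\mathcal F$:

$$
d_{\mathcal F}(\widetilde P,\widetilde Q)\;\le\; d_{\mathcal F}(P,Q)\;\le\;\|C^{-1}\|_\infty\, d_{\mathcal F}(\widetilde P,\widetilde Q). \tag{1}
$$

The first half is a data-processing inequality: good generators have small loss. The second half is the robustness guarantee: generators with small loss are good. Both are derived from an *inclusion condition*. Up to a label-invariant part, $\mathcal F$ must be closed under every matrix $T$ with $\|T\|_\infty=1$ acting on the label. For an arbitrary class, either half can fail [1, Theorem 3].

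The first half uses the inclusion condition only for $T=C$. The second half uses it for a multiple of $C^{-1}$. This suggests a question: *if a discriminator class satisfies the data-processing inequality for the channel that corrupted the data, must it be robust to that channel?*

The question matters most when some images are harder to label than others, so that the confusion matrix $C(x)$ depends on $x$. RCGAN and its total variation guarantee extend to this setting unchanged, but the inclusion condition no longer implies either half of (1).

**Our contributions.** We show that data processing alone implies

$$
d_{\mathcal F}(P,Q)\;\le\; L\; d_{\mathcal F}(\widetilde P,\widetilde Q)^{\theta}\qquad\text{for all }P,Q, \tag{2}
$$

with $L$ independent of the class. We find the supremum of the valid exponents for every channel (Theorem 1). It is determined by the eigenvalues of the matrices $C(x)$, and it is positive whenever labels are kept with probability at least $1-\rho>1/2$. We evaluate it for such noise (Corollary 1). Even for constant matrices, (2) is the best form of bound that is uniform in the number of labels (Theorem 2).

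We then turn to projection discriminators, the architecture recommended in [1]. With cosine features we find the exact dimension-free exponent, which has a phase transition at $\rho=1/4$ (Theorem 3). With monomial features, the worst-case error of RCGAN on $n$ samples is $n^{-\theta/2+o(1)}$ for an explicit $\theta<1$, while the unbiased GAN achieves $n^{-1/2}$ (Theorem 4).

Finally, we give a variant of RCGAN whose guarantee needs no assumption on the architecture (Corollary 2).

**Related work.** Corrupting the generator output goes back to AmbientGAN [3], and was applied to labels in [1, 4]. The closest quantitative results are (1) and its extension to missing and uncertain labels [2]. Both require a constant matrix and the inclusion condition. Unbiased loss correction is developed in [5, 6]. Instance-dependent noise is studied for classification in [7, 8]. We know of no earlier quantitative guarantee for the RCGAN loss under instance-dependent noise.

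Our proofs draw on several older ideas.

- Adding noise and extrapolating back to zero noise is the SIMEX method [9, 10]. It reappears in quantum error mitigation [11], as does the signed decomposition behind Remark 1.
- Exponents of a similar kind arise from the three-circles and three-lines theorems in population recovery [12, 13].
- Blaschke products and equilibrium measures are classical tools for optimal recovery of analytic functions [14].
- Bounding the inverse of a contraction on an arbitrary finite-dimensional normed space through its determinant is Schäffer's problem [15, 16]. The linear lower bound in Theorem 2 is of that type.
- The threshold and linear constant in Theorem 3(a) are instances of known phenomena in norm-controlled inversion for Fourier algebras [17]. The new part of that theorem is the exponent beyond the threshold.

**Notation.** For a matrix, $\|M\|_\infty=\max_i\sum_j|M_{ij}|$. A *channel* is a measurable map $x\mapsto C(x)$ into the row-stochastic $m\times m$ matrices, with $m\ge2$. Singletons of $\mathcal X$ are measurable. A channel acts on signed measures and functions on $\mathcal X\times[m]$ by

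$$
(\sigma C)(dx,\tilde y)=\sum_y\sigma(dx,y)C_{y\tilde y}(x),\qquad (C\circ f)(x,y)=\sum_{\tilde y}C_{y\tilde y}(x)f(x,\tilde y).
$$

Thus $\widetilde P=PC$ and $\langle f,\sigma C\rangle=\langle C\circ f,\sigma\rangle$, where $\langle f,\sigma\rangle=\int f\,d\sigma$. We write $\|\sigma\|_1$ for the total mass of $|\sigma|$. Discriminators take values in $[-1,1]$, and

$$
\|\sigma\|_{\mathcal F}=\sup_{D\in\mathcal F}|\langle D,\sigma\rangle|,\qquad d_{\mathcal F}(P,Q)=\|P-Q\|_{\mathcal F}.
$$

A channel has *noise level $\rho$* if $C_{yy}(x)\ge1-\rho$ for all $x,y$. Throughout, $0<\rho<1/2$ and exponents $\theta$ are positive.

## 2 RCGAN with instance-dependent noise

The generator produces $(x,y)\sim Q$. We draw $\tilde y$ from row $y$ of $C(x)$ and show $(x,\tilde y)$ to the discriminator. With the linear loss and no regularizer, the generator minimizes $d_{\mathcal F}(\widetilde P,\widetilde Q)$.

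We assume $\kappa=\sup_x\|C(x)^{-1}\|_\infty<\infty$. At noise level $\rho$ we have $\kappa\le1/(1-2\rho)$. Applying $C(x)$ and its inverse at each image gives

$$
d_{\rm TV}(\widetilde P,\widetilde Q)\le d_{\rm TV}(P,Q)\le\kappa\, d_{\rm TV}(\widetilde P,\widetilde Q).
$$

Neural network distances need a link between $\mathcal F$ and the channel. Take labels $\pm1$ and two images with flip probabilities $0$ and $1/4$. Let $\mathcal F$ consist of all functions of the label alone, a class that satisfies the inclusion condition. If $P-Q$ is proportional to $y(\delta_{x_1}-2\delta_{x_2})$, then $d_{\mathcal F}(\widetilde P,\widetilde Q)=0<d_{\mathcal F}(P,Q)$.

The link we assume is the first half of (1), up to a constant.

**Assumption 1 (data processing).** *For some $\Lambda\ge1$ and all $P,Q$, we have $d_{\mathcal F}(\widetilde P,\widetilde Q)\le\Lambda\, d_{\mathcal F}(P,Q)$.*

It holds whenever $C\circ\mathcal F\subseteq\Lambda\,\mathrm{conv}(\pm\mathcal F)$. For example, it holds for bounded Lipschitz discriminators and a Lipschitz channel. As a first indication that it carries information, assuming it for all constant matrices at once recovers (1) exactly.

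**Remark 1.** *If the first half of (1) holds for every constant confusion matrix, then the second half holds for every invertible one. This applies to every class closed under $D(x,y)\mapsto D(x,\pi(y))$ for all maps $\pi:[m]\to[m]$.*

The proof is in Appendix B. The remark covers any network in which each label selects an embedding freely from a common set, including concatenation discriminators. From now on we assume data processing only for the channel at hand.

## 3 Theoretical analysis

### 3.1 Approximation bounds for every channel

The *spectrum* $\Sigma$ of a channel is the closure of the set of all eigenvalues of the matrices $C(x)$. It is a compact subset of the closed unit disc, and $0\notin\Sigma$ because $\kappa<\infty$. Define

$$
\theta^*(C,\Lambda)=\mathbb P\big(\text{planar Brownian motion from }0\text{ reaches }|z|=\Lambda\text{ without meeting }\Sigma\big).
$$

**Theorem 1.** *Fix a channel $C$ and $\Lambda\ge1$.*

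*(a) For every $\theta<\theta^*(C,\Lambda)$ there is $L=L(C,\Lambda,\theta)$ such that (2) holds for every class satisfying Assumption 1.*

*(b) There is a class satisfying Assumption 1 for which (2) fails for every $\theta>\theta^*(C,\Lambda)$ and every $L$. It fails even among pairs with $P_X=Q_X$.*

The proof is in Appendix C. Data processing makes $(P-Q)C^k$ small for every $k\ge1$, and we extrapolate to $k=0$ with a polynomial in $C$. The polynomial must be small on $\Sigma$ and not too large on the circle. Harmonic measure gives the exact trade-off between these two demands.

The norm $\kappa$, which governs total variation, does not determine the exponent.

**Remark 2.** *There is a three-label channel with $\kappa=3$ and $\theta^*=0$.*

Let $S$ be the cyclic shift. Let $C(x)$ range over the matrices $(aI+bS)S^j$ with $a,b\ge0$, $a+b=1$ and $j=0,1,2$. Since $(aI+bS)^{-1}=(a^2I-abS+b^2S^2)/(a^3+b^3)$, we have $\kappa=\max\frac{1-ab}{1-3ab}=3$. The spectrum is the boundary of a triangle enclosing the origin, so $\theta^*=0$.

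### 3.2 Bounded noise

We now take $\Lambda=1$. Let $\Theta_m$ be the set of all eigenvalues of $m\times m$ stochastic matrices, known as the Karpelevich region [18].

**Corollary 1.** *Consider all channels on $m$ labels with noise level $\rho$, and all classes satisfying Assumption 1 with $\Lambda=1$. The supremum of the exponents valid in (2) is the probability $\theta_m(\rho)$ that Brownian motion from $0$ reaches the unit circle without meeting $1-\rho+\rho\,\Theta_m$. Moreover,*

$$
\theta_2(\rho)=\frac2\pi\arccos\frac{\rho}{1-\rho},\qquad \theta_m(\rho)\downarrow\theta_\infty(\rho):=\frac{1-2\rho}{1-\rho}\quad(m\to\infty).
$$

*For fixed $m$ and $k=\lfloor m/2\rfloor$, we have $\theta_m(\rho)=(1-2\rho)^{k/(k+1)+o(1)}$ as $\rho\uparrow1/2$.*

The proof is in Appendix D. The limiting exponent also has a meaning in the original setting of [1], where the matrix is constant. *Pair flipping* replaces $y$ by $y+1 \bmod m$ with probability $\rho$.

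**Theorem 2.** *Consider classes satisfying Assumption 1 with $\Lambda=1$.*

*(a) For $\theta<\theta_\infty(\rho)$, inequality (2) holds for every channel with noise level $\rho$, with $L$ depending only on $\rho$ and $\theta$.*

*(b) For $\theta>\theta_\infty(\rho)$, no $L$ independent of $m$ works, even for pair flipping. For pair flipping and $\theta=1$, any valid constant satisfies $L\ge\frac12(1-\rho)^{-m}-1$.*

The proof is in Appendix E. With 100 labels and $\rho=0.2$, the total variation constant is at most $5/3$. The linear constant implied by data processing exceeds $10^9$. Yet every exponent below $3/4$ is available with a constant independent of $m$.

### 3.3 Projection discriminators

The classes in the lower bounds above are built from the channel. The loss of exponent also occurs for a fixed architecture satisfying the inclusion condition. Let $\mathcal X=\mathbb R^d$, let the labels be $\pm1$, and consider the projection discriminator [19] with a trainable cosine feature:

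$$
\mathcal F_{\cos}=\{V_y\cos(w\cdot x+b):\ |V_{1}|,|V_{-1}|\le1,\ w\in\mathbb R^d,\ b\in\mathbb R\}.
$$

**Theorem 3.** *Consider all dimensions $d$ and all channels that flip the label with a continuous probability $\rho(x)\le\rho$ and for which $\mathcal F_{\cos}$ satisfies Assumption 1 with $\Lambda=1$.*

*(a) If $\rho<1/4$, then (2) holds with $\theta=1$ and $L=1/(1-4\rho)$, and this constant is optimal. If $\rho\ge1/4$, there is no linear bound uniform in $d$.*

*(b) If $\rho\ge1/4$, the supremum of the exponents for which (2) holds with $L=L(\rho,\theta)$ is*

$$
\theta_{\cos}(\rho)=\frac2\pi\arccos(4\rho-1).
$$

The proof is in Appendix F. All its lower bounds use the smooth noise model $\rho(x)=\rho\big(1-(\frac1d\sum_i\cos x_i)^2\big)$.

### 3.4 Finite sample analysis

Let $\widetilde P_n$ be the empirical distribution of $n$ noisy samples, and let $\mathcal Q$ be a family of generator distributions containing $P$. RCGAN minimizes $\|\widetilde P_n-QC\|_{\mathcal F}$ over $Q\in\mathcal Q$. The unbiased GAN, a baseline in [1], minimizes $\|\widetilde P_nC^{-1}-Q\|_{\mathcal F}$. We assume the minima are attained.

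By the triangle inequality, an RCGAN minimizer $\widehat Q$ satisfies $d_{\mathcal F}(PC,\widehat QC)\le2d_{\mathcal F}(\widetilde P_n,\widetilde P)$. So (2) gives

$$
d_{\mathcal F}(P,\widehat Q)\le L\big(2d_{\mathcal F}(\widetilde P_n,\widetilde P)\big)^\theta. \tag{3}
$$

The exponent in (3) is attained by exact minimizers.

**Theorem 4.** *Let $\mathcal X=[1-2\rho,1]$, and flip the label $y=\pm1$ with probability $(1-x)/2$. The projection discriminator $\mathcal F=\{V_yx^k:|V_{\pm1}|\le1,\ k=0,1,\dots\}$ satisfies the inclusion condition and Assumption 1 with $\Lambda=1$. Moreover:*

*(a) For all $P$ and $\mathcal Q\ni P$, the expected error in $d_{\mathcal F}$ is $O_\rho(n^{-1/2})$ for the unbiased GAN. For RCGAN it is $O_{\rho,\theta}(n^{-\theta/2})$ for every $\theta<\theta_2(\rho)$.*

*(b) For every $\theta>\theta_2(\rho)$ there are $P$, $c>0$ and one-parameter families $\mathcal Q_n\ni P$ such that, for all large $n$, every RCGAN minimizer satisfies $\mathbb E\,d_{\mathcal F}(P,\widehat Q)\ge c\,n^{-\theta/2}$.*

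The proof is in Appendix G.

## 4 A second architecture: re-noised RCGAN

Data processing can be enforced during training. Pass the real and generated noisy labels through the channel $0,1,\dots,K-1$ further times, and train one discriminator for each level. The generator minimizes

$$
\mathcal L_K(Q)=\max_{1\le k\le K}d_{\mathcal F}(PC^k,QC^k).
$$

Artificial label noise is used in [1] to stabilize the training of RCGAN+y. Here it replaces the assumption on the architecture.

**Corollary 2.** *For every $\theta<\theta^*(C,1)$ there are $L,c>0$ such that, for every class $\mathcal F$, every $K\ge1$ and all $P,Q$,*

$$
d_{\mathcal F}(P,Q)\le L\big(\mathcal L_K(Q)^\theta+e^{-cK}\big).
$$

*No exponent above $\theta^*(C,1)$ is valid for all classes. At noise level $\rho$ and for $\theta<\theta_\infty(\rho)$, the constants depend only on $\rho$ and $\theta$.*

The proof is in Appendices C and E. In particular, logarithmically many noise levels suffice.

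This procedure only samples from the channel. If one evaluates and inverts $C(x)$, other changes to the loss restore a linear bound. The unbiased GAN is one. Re-noising with the two channels of Appendix B, constructed at each $x$, is another.

## 5 Numerical comparison of the exponents

A simple bound follows from expanding $(I-C)^K$ and using $\|I-C(x)\|_\infty\le2\rho$:

$$
d_{\mathcal F}(P,Q)\le2^K\mathcal L_K(Q)+2(2\rho)^K.
$$

Optimizing over $K$ gives the exponent $\log(2\rho)/\log\rho$. The table compares it with the sharp exponents. All entries are evaluations of the formulas.

| Noise level $\rho$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.49 |
|---|---|---|---|---|---|
| Binomial expansion | 0.699 | 0.569 | 0.424 | 0.244 | 0.028 |
| Any number of labels, $\theta_\infty$ | 0.889 | 0.750 | 0.571 | 0.333 | 0.039 |
| Two labels, $\theta_2$ | 0.929 | 0.839 | 0.718 | 0.535 | 0.179 |
| Two labels, cosine features | 1 | 1 | 0.872 | 0.590 | 0.181 |

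## 6 Conclusion

For neural network distances, the data-processing inequality implies a Hölder converse, and the optimal exponent is a harmonic measure determined by the spectrum of the channel. The linear guarantee of [1] does not survive instance-dependent noise, even for projection discriminators that satisfy data processing.

Our results are worst-case statements about a known channel, and particular classes can do better. We have not determined what happens at the endpoint $\theta=\theta^*$ in general. For two labels, Theorem 4 shows that adding the inclusion condition to Assumption 1 does not improve the exponent. We do not know whether it does for $m\ge3$.

## References

1. K. K. Thekumparampil, A. Khetan, Z. Lin, S. Oh. Robustness of conditional GANs to noisy labels. NeurIPS, 2018.
2. K. K. Thekumparampil, S. Oh, A. Khetan. Robust conditional GANs under missing or uncertain labels. arXiv:1906.03579.
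3. A. Bora, E. Price, A. Dimakis. AmbientGAN: generative models from lossy measurements. ICLR, 2018.
4. T. Kaneko, Y. Ushiku, T. Harada. Label-noise robust generative adversarial networks. CVPR, 2019.
5. N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NeurIPS, 2013.
6. B. van Rooyen, R. Williamson. Learning in the presence of corruption. arXiv:1504.00091.
7. A. Menon, B. van Rooyen, N. Natarajan. Learning from binary labels with instance-dependent corruption. arXiv:1605.00751.
8. Y. Zhu, J. Zhang, A. Gangrade, C. Scott. Label noise: ignorance is bliss. arXiv:2411.00079.
9. J. Cook, L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. JASA 89, 1994.
10. H. Küchenhoff, S. Mwalili, E. Lesaffre. A general method for dealing with misclassification in regression: the misclassification SIMEX. Biometrics 62, 2006.
11. K. Temme, S. Bravyi, J. Gambetta. Error mitigation for short-depth quantum circuits. Phys. Rev. Lett. 119, 2017.
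12. A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.
13. Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.
14. S. Fisher, C. Micchelli. The $n$-width of sets of analytic functions. Duke Math. J. 47, 1980.
15. J. Schäffer. Norms and determinants of linear mappings. Math. Z. 118, 1970.
16. E. Gluskin, M. Meyer, A. Pajor. Zeros of analytic functions and norms of inverse matrices. Israel J. Math. 87, 1994.
17. N. Nikolski. In search of the invisible spectrum. Ann. Inst. Fourier 49, 1999.
18. F. Karpelevich. On the characteristic roots of matrices with nonnegative elements. Izv. Akad. Nauk SSSR Ser. Mat. 15, 1951.
19. T. Miyato, M. Koyama. cGANs with projection discriminator. ICLR, 2018.
20. E. Saff, V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
21. S. Port, C. Stone. *Brownian Motion and Classical Potential Theory*. Academic Press, 1978.
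22. H. Ito. A new statement about the theorem determining the region of eigenvalues of stochastic matrices. Linear Algebra Appl. 267, 1997.
23. W. Rudin. *Fourier Analysis on Groups*. Interscience, 1962.

# Appendix

## A Notations and lemmas

### A.1 Additional notation

Let $\mathbb D$ be the open unit disc. For a compact $E\subset\overline{\mathbb D}$ and $z_0\in\mathbb D\setminus E$, let $\omega(z_0,E)$ be the probability that Brownian motion from $z_0$ avoids $E$ up to and including its exit from $\mathbb D$. Then $\theta^*(C,\Lambda)=\omega(0,\Sigma/\Lambda)$.

Brownian paths are continuous. They almost surely miss any fixed countable set not containing their starting point, and they cross a circle immediately after reaching it. Hence:

- **(H1)** $\omega(z_0/R,E/R)\to\omega(z_0,E)$ as $R\downarrow1$. For $E\subset\mathbb D$, the values of $\omega$ for shrinking closed neighborhoods of $E$ also converge to $\omega(z_0,E)$.
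- **(H2)** If $E\cap\partial\mathbb D$ is finite and $E'$ is the set of non-isolated points of $E$, then $\omega(z_0,E'\cap r\overline{\mathbb D})\to\omega(z_0,E)$ as $r\uparrow1$.

We use two explicit values. For $0<r<1$,

$$
\omega(0,[r,1])=\omega(-r,[0,1])=\frac4\pi\arctan\sqrt r=\frac2\pi\arccos\frac{1-r}{1+r}. \tag{4}
$$

The first equality follows from a disc automorphism. For the second, the square root maps the slit disc to the upper half-disc and $-r$ to $i\sqrt r$. There the harmonic measure of the semicircle is $\frac2\pi\arg\frac{1+z}{1-z}$.

For the disc $\Delta_\rho=1-\rho+\rho\overline{\mathbb D}$,

$$
\omega(0,\Delta_\rho)=\frac{1-2\rho}{1-\rho}. \tag{5}
$$

Indeed, $\operatorname{Re}\frac1{1-z}$ is bounded and harmonic on $\mathbb D\setminus\Delta_\rho$. Away from $z=1$, it equals $1/2$ on the outer circle and $1/(2\rho)$ on the inner one. Its value at $0$ gives $1=\omega/2+(1-\omega)/(2\rho)$.

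Let $g(z,z')=\log\left|\frac{1-\overline{z'}z}{z-z'}\right|$ be the Green function of $\mathbb D$. We use the classical equilibrium theorem [20, Section II.5; 21, Chapter 6]:

*Let $E\subset\mathbb D$ be compact and hit by Brownian motion with positive probability. A unique probability measure $\nu$ on $E$ minimizes $\iint g\,d\nu\,d\nu$. The minimum $W$ is positive and finite. The potential $\int g(z,\cdot)\,d\nu$ is at most $W$ on $\mathbb D$, and it equals $W(1-\omega(z,E))$ for $z\notin E$.*

For distinct nodes $z_1,\dots,z_N\in\mathbb D$, write

$$
B(z)=\prod_{i=1}^N\frac{z-z_i}{1-\overline{z_i}z},
$$

and let $B_j$ be this product without its $j$-th factor. For a polynomial $p$, let $|p|_1$ be the sum of the absolute values of its coefficients. By Cauchy–Schwarz and Parseval,

$$
|p|_1\le\sqrt{1+\deg p}\,\max_{\overline{\mathbb D}}|p|. \tag{6}
$$

### A.2 Supporting lemmas

The first lemma is the standard Fekete point argument.

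**Lemma 1.** *Let $E\subset\mathbb D$ be compact, let $z_0\in\mathbb D\setminus E$, and suppose $\omega=\omega(z_0,E)<1$. For each $N$ there are distinct nodes in $E$ such that:*

1. *$\log|B(z_0)|=-NW(1-\omega)+o(N)$;*
2. *$|B'(z_j)|>e^{-NW}$ for every $j$;*
3. *$\max_E\log|B_j|\le-NW+o(N)$ for some $j$.*

*Proof.* Choose nodes minimizing $\sum_{i\ne j}g(z_i,z_j)$ over $E^N$. A minimizer exists by lower semicontinuity, and its nodes are distinct because $E$ is infinite. Put $U_j=\sum_{i\ne j}g(z_i,z_j)$. By minimality, followed by integration against $\nu$,

$$
U_j=\min_{z\in E}\sum_{i\ne j}g(z_i,z)\le(N-1)W.
$$

Since $|B'(z_j)|=e^{-U_j}/(1-|z_j|^2)$, item 2 follows.

Let $\nu'$ be a weak limit of the uniform measures on the nodes along a subsequence. For every $M$, the function $\min(g,M)$ is continuous, so along that subsequence

$$
\iint\min(g,M)\,d\nu'd\nu'\le\liminf N^{-2}\sum_jU_j\le W.
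$$

Letting $M\to\infty$ shows that $\nu'=\nu$. Thus the uniform measures converge to $\nu$, and $N^{-2}\sum_jU_j\to W$.

Item 1 follows because $g(z_0,\cdot)$ is continuous on $E$. For item 3, take $j$ with the largest $U_j$ and note that $\max_E\log|B_j|=-U_j$. ∎

**Lemma 2.** *Let $E\subset\mathbb D$ be nonempty, compact and symmetric about the real axis. Let $z_0\in(-1,1)\setminus E$ and $0<\theta<\omega(z_0,E)$. There are $a>0$ and a real polynomial $p$ with*

$$
p(z_0)=1,\qquad\max_{\overline{\mathbb D}}|p|<e^{(1-\theta)a},\qquad\max_E|p|<e^{-\theta a}.
$$

*Proof.* By (H1), we may replace $E$ by a small closed neighborhood and assume $\theta<\omega<1$. Take $B_j$ from item 3 of Lemma 1 and put

$$
h(z)=B_j(z)\overline{B_j(\bar z)}/|B_j(z_0)|^2.
$$

This function is analytic near $\overline{\mathbb D}$, has real Taylor coefficients, and equals $1$ at $z_0$. Since $\log|B_j(z_0)|=\log|B(z_0)|+O(1)$,

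$$
\max_{\overline{\mathbb D}}|h|\le e^{2NW(1-\omega)+o(N)},\qquad\max_E|h|\le e^{-2NW\omega+o(N)}.
$$

For large $N$, the required strict inequalities hold for $h$ with $a=2NW$. They persist for a long enough Taylor polynomial of $h$, normalized at $z_0$. ∎

**Lemma 3.** *Let $p,a,\theta,z_0$ be as in Lemma 2. Let $\|\cdot\|_*\le\|\cdot\|_1$ be a seminorm on signed measures. Let $A$ be a linear operator such that $p(A)^n$ has $\|\cdot\|_1$-operator norm at most $L_0e^{-\theta an}$ for all $n\ge0$. Let $K\le\infty$, and suppose that*

$$
\|\sigma\|_1\le2,\qquad\|\sigma(A-z_0)A^k\|_*\le\epsilon\quad(0\le k<K).
$$

*Then $\|\sigma\|_*\le L(\epsilon^\theta+e^{-cK})$, where $L,c>0$ depend only on $p,a,\theta,z_0,L_0$.*

*Proof.* We may assume $0<\epsilon\le1$. Write $1=p^n+(z-z_0)h_n$, where $\deg h_n<n\deg p$. Each quotient $(z^k-z_0^k)/(z-z_0)$ has coefficient norm at most $1/(1-|z_0|)$. By (6) and the strict inequality in Lemma 2,

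$$
|h_n|_1\le\frac{|p^n|_1}{1-|z_0|}\le L_1e^{(1-\theta)an}.
$$

Substituting $A$ for $z$ gives, whenever $n\deg p\le K$,

$$
\|\sigma\|_*\le2L_0e^{-\theta an}+L_1e^{(1-\theta)an}\epsilon.
$$

Take $n=\lfloor\min\{a^{-1}\log(1/\epsilon),\,K/\deg p\}\rfloor$. Then $e^{an}\epsilon\le1$, so the right side is at most $(2L_0+L_1)e^{-\theta an}$. Finally, $e^{-\theta an}\le e^{\theta a}\max\{\epsilon^\theta,e^{-\theta aK/\deg p}\}$. ∎

The last two lemmas supply the lower bounds.

**Lemma 4.** *For distinct $z_0,z_1,\dots,z_N\in\mathbb D$, put $c_i^0=1/\big((z_i-z_0)B'(z_i)\big)$. Then*

$$
\sup_{k\ge0}\Big|\sum_ic_i^0(z_i-z_0)z_i^k\Big|\le1,\qquad\Big|\sum_ic_i^0\Big|\ge\frac1{|B(z_0)|}-\frac1{1-|z_0|}.
$$

*Proof.* The residue theorem on the unit circle gives

$$
\frac1{2\pi i}\oint\frac{z^k\,dz}{B(z)}=\sum_ic_i^0(z_i-z_0)z_i^k,\qquad\frac1{2\pi i}\oint\frac{dz}{(z-z_0)B(z)}=\frac1{B(z_0)}+\sum_ic_i^0.
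$$

Both claims follow from $|B|=1$ on the circle. ∎

**Lemma 5.** *In the setting of Lemma 1, let $\theta>\omega$ and $\epsilon_N=e^{-NW}$. For all large $N$ there are distinct nodes $z_i\in E$ and weights $c_i\in\mathbb C$ with real sum such that*

$$
\sum_i|c_i|<N^{-2},\qquad\sup_{k\ge0}\Big|\sum_ic_i(z_i-z_0)z_i^k\Big|<\epsilon_N,\qquad\sum_ic_i>\epsilon_N^\theta. \tag{7}
$$

*Such weights also exist for all node sets sufficiently close to these. If $z_0$ and the nodes are real, the weights can be taken real.*

*Proof.* Take the nodes of Lemma 1. Let $c_i$ be $N^{-4}\epsilon_Nc_i^0$, multiplied by a common phase that makes the sum nonnegative.

Item 2 of Lemma 1 gives $\sum_i|c_i|\le N^{-3}/\operatorname{dist}(z_0,E)$. Lemma 4 gives the second inequality. Lemma 4 and item 1 of Lemma 1, together with $\omega<1$, give $\sum_ic_i\ge e^{-NW\omega-o(N)}$.

The second inequality holds for arbitrary distinct nodes, and the other two are open conditions on the nodes. For real nodes and real $z_0$, the $c_i^0$ are real and the phase is a sign. ∎

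We will also use that every real signed measure $\sigma$ with total mass zero and $\|\sigma\|_1\le2$ is a difference $P-Q$ of probability distributions.

## B Proof of Remark 1

The rows of $C^{-1}$ sum to one. Put $a=(\|C^{-1}\|_\infty-1)/2$. The negative part of row $i$ has mass $a_i\le a$, and its positive part has mass $1+a_i$. Adding $a-a_i$ to the diagonal entry of both parts gives

$$
C^{-1}=(1+a)S_1-aS_2
$$

with $S_1,S_2$ stochastic. Data processing for $S_1$ and $S_2$ then yields

$$
\|P-Q\|_{\mathcal F}=\|(\widetilde P-\widetilde Q)C^{-1}\|_{\mathcal F}\le(1+2a)\|\widetilde P-\widetilde Q\|_{\mathcal F}.
$$

A class closed under relabeling satisfies data processing for the matrix of every map $\pi:[m]\to[m]$. Every stochastic matrix is a convex combination of these matrices. ∎

## C Proof of Theorem 1 and Corollary 2

Let $\mathcal C$ be the closure of $\{C(x):x\in\mathcal X\}$. By compactness and continuity of eigenvalues, $\Sigma$ is the union of the spectra of the matrices in $\mathcal C$. It is therefore the spectrum of $M\mapsto M$ in the Banach algebra of continuous matrix-valued functions on $\mathcal C$. The spectral radius formula gives, for every polynomial $p$,

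$$
\lim_{n\to\infty}\sup_{M\in\mathcal C}\|p(M)^n\|_\infty^{1/n}=\max_\Sigma|p|. \tag{8}
$$

**Upper bounds.** By (H1), choose $R>\Lambda$ with $\omega(0,\Sigma/R)>\theta$. Apply Lemma 2 with $E=\Sigma/R$ and $z_0=0$. By (8), the operator $A=C/R$ satisfies the hypothesis of Lemma 3. For $\sigma=P-Q$, iterating Assumption 1 gives

$$
\|\sigma A^{k+1}\|_{\mathcal F}\le d_{\mathcal F}(\widetilde P,\widetilde Q)\qquad(k\ge0).
$$

Lemma 3 with $K=\infty$ proves Theorem 1(a).

For Corollary 2, take $\Lambda=1$. For any class, $\|\sigma A^{k+1}\|_{\mathcal F}\le\mathcal L_K(Q)$ for $0\le k<K$. Lemma 3 gives the stated inequality.

**Lower bounds.** Suppose first that $\theta^*=1$. Take the class of all measurable functions into $[-1,1]$. Both distances are homogeneous in $P-Q$, so scaling any nonzero difference with $P_X=Q_X$ rules out every $\theta>1$. The same scaling applies to Corollary 2.

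Now suppose $\theta^*<1$, and choose exponents $1>\theta^{(1)}>\theta^{(2)}>\cdots$ tending to $\theta^*$. The unimodular eigenvalues of $m\times m$ stochastic matrices are roots of unity of order at most $m$, so (H2) applies. For each $l$ it gives a compact $E_l\subset\mathbb D$, consisting of non-isolated points of $\Sigma/\Lambda$, with $\omega(0,E_l)<\theta^{(l)}$.

We construct one finite block of images for each $l$, in turn. Apply Lemma 5 to $E_l$, with $z_0=0$ and $N$ large enough that $\epsilon^{(l)}:=\epsilon_N\le1/l$. Every neighborhood of a non-isolated point of $\Sigma$ contains infinitely many eigenvalues of the matrices $C(x)$, and each image contributes at most $m$ of them. We can therefore move the nodes slightly so that:

- $\Lambda z_i\ne1$ is an eigenvalue of $C(x_i)$;
- the images $x_i$ are distinct and were not used in earlier blocks.

Let $u_i$ be a corresponding left eigenvector, scaled so that an entry of largest modulus is $u_i(y_i)=1$. Its entries sum to zero, since $C(x_i)\mathbf 1=\mathbf 1$ and $\Lambda z_i\ne1$. Put

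$$
\sigma_l=\frac1m\operatorname{Re}\sum_ic_i\,\delta_{x_i}\otimes u_i.
$$

Then $\|\sigma_l\|_1\le1$ and its $\mathcal X$-marginal vanishes. So $\sigma_l=P_l-Q_l$ for distributions with the same $\mathcal X$-marginal.

Let $f$ be the indicator of the set of all pairs $(x_i,y_i)$ from all blocks. The images are distinct, so

$$
\langle f,\sigma_lC^k\rangle=\frac{\Lambda^k}m\operatorname{Re}\sum_ic_iz_i^k\qquad(k\ge0),
$$

where the sum is over block $l$. The class $\mathcal F=\{\Lambda^{-k}C^k\circ f:k\ge0\}$ is bounded by one and satisfies Assumption 1. By (7),

$$
d_{\mathcal F}(\widetilde P_l,\widetilde Q_l)\le\frac{\Lambda\epsilon^{(l)}}m,\qquad d_{\mathcal F}(P_l,Q_l)\ge\frac{(\epsilon^{(l)})^{\theta^{(l)}}}m.
$$

As $l\to\infty$, this contradicts (2) for every $\theta>\theta^*$. With $\Lambda=1$, the same pairs and the class $\{f\}$ rule out every $\theta>\theta^*$ in Corollary 2, on letting $K\to\infty$. ∎

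## D Proof of Corollary 1

A channel has noise level $\rho$ exactly when $C(x)=(1-\rho)I+\rho S(x)$ with $S(x)$ stochastic. Hence $\Sigma\subseteq1-\rho+\rho\Theta_m$, with equality when $S(x)$ ranges over all stochastic matrices. Theorem 1 gives the first claim. The constant is uniform over channels, since we may take $\mathcal C$ in (8) to be the whole family.

Since $\Theta_2=[-1,1]$, equation (4) with $r=1-2\rho$ gives $\theta_2$.

The sets $\Theta_m$ increase with $m$ and lie in $\overline{\mathbb D}$. Circulant matrices show that $\Theta_m$ contains the convex hull of the $m$-th roots of unity. The sets therefore exhaust $\mathbb D$. Brownian motion that meets $\partial\Delta_\rho$ enters its interior immediately, so (5) gives the limit.

For the last claim, we first describe $\Theta_m$ near $-1$. We have $\Theta_{2k}\subseteq\Theta_m\subseteq\Theta_{2k+1}$. The regular $2k$-gon shows that, near $-1$, the set $\Theta_m$ contains the wedge

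$$
|\arg(z+1)|\le\frac\pi2-\frac\pi{2k}. \tag{9}
$$

In the other direction we use Karpelevich's theorem in Ito's form [18, 22]. Near $-1$, the boundary of $\Theta_{2k+1}$ consists of the arcs joining $-1$ to $e^{\pm2\pi ik/(2k+1)}$. Every point of these arcs satisfies

$$
z(z^2-1+\alpha)^k=\alpha^k\quad\text{for some }\alpha\in[0,1].
$$

For such a point $z\ne-1$ near $-1$, we have $\alpha>0$ and $z^2-1=\alpha(\zeta-1)$, where $\zeta^k=1/z$. Thus $z+1=\alpha(1-\zeta)/(1-z)$. As $z\to-1$, the number $\zeta$ approaches the set of $k$-th roots of $-1$. Consequently boundary points satisfy (9) up to $o(1)$.

Put $\phi=\pi(k+1)/k$, and fix $\phi'\in(\pi,\phi)$. Consider a sufficiently small open sector with vertex $-1$, pointing left, with opening $\phi'$. It contains no boundary point of $\Theta_{2k+1}$, and it contains points outside $\overline{\mathbb D}$. It is therefore disjoint from $\Theta_m$.

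The set $1-\rho+\rho\Theta_m$ has the corresponding vertex at $\gamma=1-2\rho$. The origin lies on the bisector of the sector, at distance $\gamma$ from the vertex. Map a sector of fixed radius and opening $\psi$ to a half-disc by the power $\pi/\psi$. This shows that the probability of leaving through its circular arc is of order $\gamma^{\pi/\psi}$. The same holds for the middle third of that arc.

By (9), a path that reaches the unit circle must first leave a sector of opening $\phi$ through its arc. Hence $\theta_m=O(\gamma^{\pi/\phi})$.

Conversely, a path leaving the sector of opening $\phi'$ through the middle third of its arc is a fixed distance to the left of the line $\operatorname{Re}z=\gamma$. With probability bounded below, it then reaches the unit circle before that line, and so avoids $\Delta_\rho$. Hence $\theta_m=\Omega(\gamma^{\pi/\phi'})$. Let $\phi'\uparrow\phi$. ∎

## E Proof of Theorem 2

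**(a)** By (5) and (H1), choose $R>1$ with $\omega(0,\Delta_\rho/R)>\theta$. Apply Lemma 2 with $E=\Delta_\rho/R$ and $z_0=0$, and put $p_1(z)=p\big((1-\rho+\rho z)/R\big)$. Write $C=(1-\rho)I+\rho S$ with $S$ stochastic. By (6),

$$
\sup_x\|p(C(x)/R)^n\|_\infty\le|p_1^n|_1\le\sqrt{1+n\deg p}\,\max_E|p|^n\le L_0e^{-\theta an}.
$$

Here $L_0$ depends only on $\rho$ and $\theta$. Lemma 3 now applies as in Appendix C. This also proves the last statement of Corollary 2.

**(b)** Identify the labels with $\mathbb Z_m$. If $\zeta^m=1$, then $u_\zeta(y)=\zeta^{-y}/m$ is a left eigenvector of the pair-flipping matrix, with eigenvalue $1-\rho+\rho\zeta$.

Take distinct $m$-th roots of unity $\zeta_1,\dots,\zeta_N\ne1$, and put $z_i=1-\rho+\rho\zeta_i\in\mathbb D$. Let $f_0(y)=\frac1N\sum_i\operatorname{Re}\zeta_i^y$. By orthogonality, $b_i=\langle f_0,u_{\zeta_i}\rangle$ is real and at least $1/(2N)$. Given weights $c_i$, define on $\{\pm1\}\times\mathbb Z_m$

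$$
f(x,y)=xf_0(y),\qquad\sigma(x,y)=\frac x2\operatorname{Re}\sum_i\frac{c_i}{b_i}u_{\zeta_i}(y).
$$

Both marginals of $\sigma$ vanish, and $\|\sigma\|_1\le2N\sum_i|c_i|$. The class $\mathcal F=\{C^k\circ f:k\ge0\}$ satisfies Assumption 1 with $\Lambda=1$, and

$$
\|\sigma\|_{\mathcal F}\ge\operatorname{Re}\sum_ic_i,\qquad\|\sigma C\|_{\mathcal F}\le\sup_{k\ge1}\Big|\sum_ic_iz_i^k\Big|. \tag{10}
$$

Given $\theta>\theta_\infty$, fix $\theta'\in(\theta_\infty,\min\{\theta,1\})$. By (5) and (H2), some arc $E=\partial\Delta_\rho\cap r\overline{\mathbb D}$ has $\omega(0,E)<\theta'$. Apply Lemma 5 with exponent $\theta'$. For each $N$ and all sufficiently large $m$, its nodes can be moved to eigenvalues of the above form. Then $\|\sigma\|_1\le1$, and (10) gives $\|\sigma\|_{\mathcal F}>\epsilon_N^{\theta'}$ and $\|\sigma C\|_{\mathcal F}<\epsilon_N$. Letting $N\to\infty$ rules out a constant independent of $m$.

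For the linear constant, use all $m-1$ eigenvalues other than $1$. Take the weights of Lemma 4, rotated to have a nonnegative sum, and rescale $\sigma$ to be a difference of distributions. By (10), the ratio of the two distances is at least $1/|B(0)|-1$. Finally,

$$
|B(0)|=|\det C|=(1-\rho)^m-(-\rho)^m\le2(1-\rho)^m.\qquad∎
$$

## F Proof of Theorem 3

Put $\gamma=1-2\rho$ and $t(x)=1-2\rho(x)\in[\gamma,1]$. For a measure $s$ on $\mathbb R^d$, let $\|s\|_*=\sup_w|\int e^{iw\cdot x}ds|$. For $\sigma=P-Q$, put

$$
s_0=\sigma(\cdot,1)+\sigma(\cdot,-1),\qquad s=\sigma(\cdot,1)-\sigma(\cdot,-1).
$$

Maximizing over $b$ and the four extreme choices of $V$ gives

$$
d_{\mathcal F_{\cos}}(P,Q)=\max\{\|s_0\|_*,\|s\|_*\},\qquad d_{\mathcal F_{\cos}}(\widetilde P,\widetilde Q)=\max\{\|s_0\|_*,\|ts\|_*\}. \tag{11}
$$

Every real $s$ with $\|s\|_1\le2$ occurs with $s_0=0$. So Assumption 1 with $\Lambda=1$ says exactly that $\|ts\|_*\le\|s\|_*$ for all real $s$.

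**Upper bounds.** The assumption implies $|\int t\,ds|\le\|s\|_*$ for real $s$. This extends to complex $s$: rotate $s$ to make the integral real, and use $\|\operatorname{Re}s\|_*\le\|s\|_*$.

The Bochner–Eberlein theorem [23, Theorem 1.9.1] states that a continuous $t$ satisfying this inequality for all finitely supported complex $s$ has the form

$$
t(x)=\int e^{iw\cdot x}d\tau(w),\qquad\|\tau\|_1\le1.
$$

Conversely, multiplication by any function of this form is a contraction for $\|\cdot\|_*$.

Averaging $t$ against centered Gaussians of growing variance shows that $\tau(\{0\})\ge\gamma$. Hence $\|\tau-\gamma\delta_0\|_1\le1-\gamma$. So multiplication by

$$
q=\frac{t-\gamma}{1-\gamma}\in[0,1]
$$

is a contraction for $\|\cdot\|_*$. Also $t=(1-\gamma)(q-z_0)$, where $z_0=-\gamma/(1-\gamma)$.

If $\rho<1/4$, then $\|ts\|_*\ge\gamma\|s\|_*-(1-\gamma)\|s\|_*=(1-4\rho)\|s\|_*$. With (11), this proves the linear bound.

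If $\rho\ge1/4$, then $|z_0|\le1$. By (4) and (H1),

$$
\lim_{R\downarrow1}\omega\big(z_0/R,[0,1/R]\big)=\frac2\pi\arccos\frac{1-|z_0|}{1+|z_0|}=\theta_{\cos}(\rho).
$$

When $z_0=-1$, the limit is $1$ because the starting point approaches the circle away from the slit.

Given $\theta<\theta_{\cos}$, choose $R$ close to $1$. Apply Lemmas 2 and 3 at the point $z_0/R$, with $E=[0,1/R]$ and $A$ the operator of multiplication by $q/R$. We may take $L_0=1$, $K=\infty$ and $\epsilon=\|ts\|_*/(1-\gamma)$. This gives $\|s\|_*\le L\|ts\|_*^\theta$, with $L$ depending only on $\rho$ and $\theta$. Since also $\|s_0\|_*\le2\|s_0\|_*^\theta$, inequality (2) follows from (11).

**Lower bounds.** Take $q(x)=(\frac1d\sum_i\cos x_i)^2$ and $t=\gamma+(1-\gamma)q$. This is a convex combination of characters, so Assumption 1 holds with $\Lambda=1$.

For $|u|<1$, let $\mu_u$ be the measure on $\mathbb R$ with density

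$$
\frac{1-\cos x}{\pi x^2}\sum_{k\in\mathbb Z}u^{|k|}e^{ikx}.
$$

This is the product of the Fejér and Poisson kernels, so it is nonnegative. Its Fourier transform is $\sum_ku^{|k|}(1-|w+k|)_+$. Thus $\mu_u$ is a probability measure with $\int\cos x\,d\mu_u=u$. At each frequency, its transform is a convex combination of powers of $u$, with coefficients independent of $u$.

For $z\in[0,1)$, put $\pi_z=\frac12\big(\mu_{\sqrt z}^{\otimes d}+\mu_{-\sqrt z}^{\otimes d}\big)$. Odd powers of $\sqrt z$ cancel, so

$$
\int e^{iw\cdot x}d\pi_z=\sum_{k\ge0}a_k(w)z^k,\qquad a_k(w)\ge0,\quad\sum_ka_k(w)\le1.
$$

The variance bound for an average of $d$ independent cosines gives $\int|q-z|\,d\pi_z\le2/\sqrt d$. Therefore, for real weights $c_i$ and $s=\sum_ic_i\pi_{z_i}$,

$$
\|s\|_*\ge\Big|\sum_ic_i\Big|,\qquad\|ts\|_*\le(1-\gamma)\sup_{k\ge0}\Big|\sum_ic_i(z_i-z_0)z_i^k\Big|+\frac{2\sum_i|c_i|}{\sqrt d}. \tag{12}
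$$

Suppose $\rho>1/4$ and $\theta>\theta_{\cos}$. Fix $\theta'\in(\theta_{\cos},\min\{\theta,1\})$. By (4) and (H2), some $E=[0,r]$ has $\omega(z_0,E)<\theta'$. Take the weights of Lemma 5 and then let $d$ be large. Then (12) gives $\|s\|_*>\epsilon_N^{\theta'}$ and $\|ts\|_*<\epsilon_N$, with $\|s\|_1\le1$. Letting $N\to\infty$ rules out the exponent $\theta$. At $\rho=1/4$, exponents above $1$ fail by scaling. This proves (b), and excludes a linear bound for $\rho>1/4$.

Finally, suppose $\rho\le1/4$. The sequences $(z^k)_{k\ge0}$ with $0<z<1$ span a dense subspace of $c_0$. Indeed, an $\ell_1$ sequence annihilating them defines a power series that vanishes on $(0,1)$. So, for $0<r<1$, we can make $(\sum_ic_iz_i^k)_k$ uniformly close to $((-r)^k)_k$. Letting $d\to\infty$ in (12) shows that the infimum of $\|ts\|_*/\|s\|_*$ is at most $\gamma-(1-\gamma)r$. As $r\uparrow1$, this tends to $1-4\rho$, which completes (a). ∎

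## G Proof of Theorem 4

The inclusion condition holds because a matrix $T$ with $\|T\|_\infty=1$ can be absorbed into $V$. The distance $d_{\mathcal F}$ is the supremum over the functions $x^k$ and $yx^k$. The channel fixes $x^k$ and sends $yx^k$ to $yx^{k+1}$. So Assumption 1 holds with $\Lambda=1$, and $\Sigma=[1-2\rho,1]$.

**(a)** For each label, the functions $x^k$ and $yx^k$ are monotone in $x$ and bounded by one. They are bounded mixtures of indicators of half-lines. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $\mathbb E\,d_{\mathcal F}(\widetilde P_n,\widetilde P)=O(n^{-1/2})$. The RCGAN bound follows from (3) and Jensen's inequality.

The error of the unbiased GAN is at most $2\|(\widetilde P_n-\widetilde P)C^{-1}\|_{\mathcal F}$. This is a supremum over $x^k$ and $yx^{k-1}$ for $k\ge0$. These functions are again monotone for each label and are bounded by $1/(1-2\rho)$, so the same argument applies.

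**(b)** By (4) and (H2), choose $E=[1-2\rho,r]$ with $r<1$ and $\omega(0,E)<\min\{\theta,1\}$. For all $N\ge N_0\ge2$, Lemma 5 gives real measures $s_N=\sum_ic_i\delta_{z_i}$ on $E$ with

$$
\|s_N\|_1<N^{-2},\qquad\sup_{k\ge1}\Big|\int x^kds_N\Big|<\epsilon_N,\qquad\int ds_N>\epsilon_N^\theta.
$$

The inequalities are strict, so by perturbing one weight we may also assume $\int x\,ds_N\ne0$.

Choose a probability measure $\mu\ge\sum_{N\ge N_0}|s_N|$ on $E$. Under $P$, let $x\sim\mu$ and let $y$ be an independent uniform sign. Then $\widetilde P=P$. Given a large $n$, let $N$ be the least index with $\epsilon_N\le1/(2\sqrt n)$. Let $\mathcal Q_n$ consist of the distributions

$$
Q_\beta(dx,y)=P(dx,y)+\tfrac12\beta y\,s_N(dx),\qquad\beta\in[-1,1].
$$

Since $x\le r<1$, the vector $\Phi(x,y)=(x^k,yx^k)_{k\ge0}$ is a bounded random element of $\ell_2$. Put $\xi=\langle\Phi,\widetilde P_n-\widetilde P\rangle$, and denote the coordinate of the function $y$ by $\star$. By the central limit theorem in Hilbert space, $\sqrt n\,\xi$ converges in law to a centered Gaussian vector $G$. The support of $G$ contains the range of its covariance operator, and hence all multiples of $\operatorname{Cov}(\Phi,y)$.

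The vector $\operatorname{Cov}(\Phi,y)$ has $\star$-coordinate $1$, and its other coordinates lie in $[0,r]$. So the open set

$$
\mathcal U=\Big\{v\in\ell_2:\ v_\star>1+\sup_{j\ne\star}|v_j|\Big\}
$$

has positive probability under $G$. By the portmanteau theorem, $\liminf_n\mathbb P(\sqrt n\,\xi\in\mathcal U)>0$.

Replacing $P$ by $Q_\beta$ changes each noisy moment by less than $1/(2\sqrt n)$. On the event $\sqrt n\,\xi\in\mathcal U$, the coordinate $\star$ therefore attains the RCGAN loss for every $\beta\in[-1,1]$:

$$
\|\widetilde P_n-Q_\beta C\|_{\mathcal F}=\xi_\star-\beta\int x\,ds_N.
$$

The slope is nonzero, so the unique minimizer is $\beta=1$ or $\beta=-1$. Its error is at least

$$
\int ds_N>\epsilon_N^\theta\ge\Big(\frac{e^{-W}}{2\sqrt n}\Big)^\theta.
$$

Taking expectations completes the proof. ∎
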